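# A Short Proof of the Discriminacy of the Minimum-Range Contrast for Bounded Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a noise-free, invertible and whitened linear mixture of independent bounded sources. Vrins, Lee, and Verleysen showed that the exact range of a unit-variance output is locally minimum if and only if this output is a source, up to sign, and that the global minimum selects the sources of smallest range. In this paper, both directions of the equivalence and the global statement are derived from a single elementary inequality. The idea is to compare an output with the source that has the largest weight-to-range ratio in it. No derivative, series expansion, convexity theorem, or change to squared weights is needed. The results on complete extraction and on orthogonality constraints are recovered as well.**

***Index Terms*—Blind source separation (BSS), bounded sources, contrast function, deflation, discriminacy, independent component analysis (ICA), range.**

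## I. Introduction

Deflation methods for blind source separation (BSS) recover one source at a time by maximizing a criterion. The search is usually local, so it matters whether the criterion is *discriminant*, that is, whether each of its local maxima yields a source. The classical result of this kind concerns the kurtosis [2].

For bounded sources, a natural criterion is the range of the output. Pham used it for simultaneous separation [3], and support-based criteria for deflation appeared in [4] and [5]. Vrins, Lee, and Verleysen [1] gave the full analysis of the deflation case. Their main theorem states that, for independent bounded sources and under the whitening constraint, the local maxima of the negative range are exactly the sources up to sign. The global maxima are the sources of smallest range. Discriminacy is also known for the simultaneous [6] and partial [7] schemes, which are not treated here.

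The proof in [1] handles the global maxima, the local maxima at the sources, and the absence of other local maxima by three different computations. We show that one observation settles all three. Call a source *dominant* in an output if its absolute weight divided by its range is largest. If the output is still a mixture, then the dominant source has a better contrast than the output, and reinforcing that source by any amount improves the contrast. The first fact gives the global and local maxima, and the second rules out spurious ones.

Section II recalls the model and the criterion. Section III relates the argument to earlier ones. The results are stated in Section IV and discussed in Section V. Appendix I contains the proof of the main theorem, and Appendices II and III deal with restricted updates.

## II. Mixture Model and Range Contrast

### A. Whitened Mixtures

Let $\mathbf S=[S_1,\dots,S_K]^T$ be a vector of real, independent, bounded sources with zero mean and unit variance. One observes $\mathbf X=\mathbf A\mathbf S$, with $\mathbf A$ square and nonsingular. As in [1], the observations are whitened, so that $\mathbf A$ belongs to the orthogonal group $\mathcal O(K)$.

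A row vector $\mathbf b$ produces the output $\mathbf b\mathbf X=\mathbf w\mathbf S$, where $\mathbf w=\mathbf b\mathbf A=[w_1,\dots,w_K]$. The variance of this output is $\|\mathbf w\|^2$. We say that $\mathbf w$ is *mixing* if it has at least two nonzero entries. The nonmixing points of the unit sphere $\mathcal U\subset\mathbb R^K$ are the signed canonical vectors $\pm\mathbf e_j$, whose outputs are $\pm S_j$.

### B. Deflation Criterion

The range of a bounded random variable is the length of the convex hull of its support, that is, $R(Y)=\operatorname{ess\,sup}Y-\operatorname{ess\,inf}Y$. The criterion of [1] is

$$\mathcal C(\mathbf b)\triangleq-\frac{R(\mathbf b\mathbf X)}{\sqrt{\operatorname{Var}(\mathbf b\mathbf X)}},\qquad \mathbf b\neq\mathbf 0. \tag{1}$$

Put $r_j\triangleq R(S_j)$, so that $0<r_j<\infty$. The starting point, as in [1] and [3], is the identity

$$R(\mathbf w\mathbf S)=L(\mathbf w)\triangleq\sum_{j=1}^K r_j|w_j|. \tag{2}$$

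To check it, let $M_j=\operatorname{ess\,sup}(w_jS_j)$. Almost surely, $\mathbf w\mathbf S\le\sum_jM_j$. For any $\epsilon>0$, independence gives a positive probability to the event that $w_jS_j>M_j-\epsilon$ for all $j$. Hence $\operatorname{ess\,sup}\mathbf w\mathbf S=\sum_jM_j$. The essential infima add in the same way, and (2) follows by subtraction.

Therefore $\mathcal C(\mathbf b)=f(\mathbf b\mathbf A)$, where

$$f(\mathbf w)\triangleq-L(\mathbf w)/\|\mathbf w\|. \tag{3}$$

Since $\mathbf b\mapsto\mathbf b\mathbf A$ is an isometry, it suffices to study $f$.

## III. Relationship to Other Proofs

### A. The Original Proof

In [1], the global maxima are found by repeatedly merging two entries of $\mathbf w$, with a separate proposition for tied ranges. That result is then applied in dimension $K-1$ to estimate $f$ near $\mathbf e_i$. Finally, mixing maxima are excluded by solving the norm constraint for two opposite perturbations and expanding the resulting square roots to second order. None of these steps is used below.

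### B. Convexity Arguments

The shortest alternatives known to us come from neighboring problems. Voss, Belkin, and Rademacher [8] study a family of functions on the sphere that includes negative weighted $\ell_1$ norms. Their substitution $x_j=w_j^2$ turns $f$ into the strictly convex function $-\sum_jr_j\sqrt{x_j}$ on a simplex, and the maximum principle confines its local maxima to the vertices.

Tao and Zhang [9, Th. 5] study the $\ell_1/\ell_2$ ratio under linear constraints. They write a point as the midpoint of two points of the same orthant, where the $\ell_1$ norm is linear, and use the strict triangle inequality for the $\ell_2$ norm. Applied to (3), this amounts to maximizing the Euclidean norm on the polytope $\{L\le1\}$.

Either argument gives one direction of the theorem: a local maximum must be a source. The converse needs a second argument, because a strictly convex function on a polytope need not have a local maximum at every vertex. In [8], it is the subject of a separate theorem. In the proof below, one inequality gives both directions, and no separate estimate at the vertices is made.

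### C. Sparsity Measures

Two ingredients of our proof have clear antecedents. Inequality (7) is a weighted form of Hölder's bound $\|\mathbf w\|_2^2\le\|\mathbf w\|_\infty\|\mathbf w\|_1$. Moreover, when all the ranges are equal, inequality (5) says that enlarging the largest entry increases the $\ell_2/\ell_1$ ratio. This is the "Bill Gates" property, verified for that ratio by Hurley and Rickard [10].

The contribution here is to select the entry by the ratio $|w_j|/r_j$ and to observe that Hölder's bound then yields the whole theorem of [1]. No cited result is used in the proofs.

## IV. Deflation Contrast Properties

### A. Contrast Properties

The model of Section II is assumed throughout. The sources are numbered so that $r_1\le\dots\le r_K$, and $k$ denotes the number of sources of range $r_1$. With the labels of [1], the properties to be proved are the following.

- $\mathcal A_1$: *Scaling invariance*. Multiplying $\mathbf w$ by a nonzero scalar leaves $f$ unchanged.
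- $\mathcal A_2$: *Global maximum*. Maximizing $f$ on $\mathcal U$ extracts one of the first $k$ sources.
- $\mathcal A_3$: *Complete extraction*. Maximizing $f$ orthogonally to the sources already found extracts a remaining source of smallest range.
- $\mathcal A_4$: *Discriminacy*. The local maximum points of $f$ on $\mathcal U$ are exactly $\pm\mathbf e_1,\dots,\pm\mathbf e_K$.

Property $\mathcal A_1$ is immediate from (3). Furthermore, $f$ does not depend on the signs of the entries. Working on $\mathcal U$ is thus equivalent to working, as in [1], on the nonnegative part of a sphere of any radius.

### B. The Dominant Source

An index $i$ is *dominant* for $\mathbf w\in\mathcal U$ if

$$\frac{|w_i|}{r_i}\ge\frac{|w_j|}{r_j}\qquad\text{for all } j.$$

Such an index always exists, and it satisfies $w_i\ne0$. Ties may be broken arbitrarily.

*Lemma 1 (Dominant Source):* Let $\mathbf w\in\mathcal U$ be mixing, let $i$ be dominant for $\mathbf w$, and let $s$ be the sign of $w_i$. Then

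$$f(\mathbf w)<f(\mathbf e_i) \tag{4}$$

and

$$f(\mathbf w)<f(\mathbf w+ts\,\mathbf e_i)\qquad\text{for all } t>0. \tag{5}$$

Theorems 1 and 2 below follow from (4), and Theorem 3 follows from (5). The lemma and the three theorems are proved together in Appendix I.

### C. Global Maximum: $\mathcal A_2$

*Theorem 1 (Global Maximum):* The global maximum points of $f$ on $\mathcal U$ are exactly $\pm\mathbf e_1,\dots,\pm\mathbf e_k$.

### D. Complete Extraction: $\mathcal A_3$

*Theorem 2 (Sources Are Local Maxima):* For every $i$, the vectors $\pm\mathbf e_i$ are strict local maximum points of $f$ on $\mathcal U$.

*Corollary 1 (Complete Extraction):* Let $J\neq\emptyset$ be the set of indexes of the sources not yet extracted. Among the unit vectors orthogonal to every $\mathbf e_j$ with $j\notin J$, the global maximum points of $f$ are the $\pm\mathbf e_i$ with $i\in J$ and $r_i=\min_{j\in J}r_j$.

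Indeed, the constraint means that $w_j=0$ outside $J$. The restricted function is then (3) for the sources indexed by $J$, and Theorem 1 applies.

### E. Discriminacy Property: $\mathcal A_4$

*Theorem 3 (No Spurious Maximum):* No mixing vector is a local maximum point of $f$ on $\mathcal U$.

*Corollary 2 (Discriminant Contrast):* A vector $\mathbf b\ne\mathbf 0$ locally maximizes $\mathcal C$ if and only if $\mathbf b\mathbf X$ is proportional to a source. The same is true under the constraint $\|\mathbf b\|=1$.

On the sphere, this is the conjunction of Theorems 2 and 3. The unconstrained version follows from $\mathcal A_1$ and the continuity of $\mathbf b\mapsto\mathbf b/\|\mathbf b\|$. By the restriction to $J$ used for Corollary 1, the result also holds at each deflation stage.

### F. Restricted Updates

Two refinements in [1] specify how a mixing point can be improved. They are not needed for $\mathcal A_1$–$\mathcal A_4$, but both follow from (5). The first is the form in which [1, Th. 3] is stated.

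*Proposition 1 (Two-Entry Updates):* Let $\mathbf w\in\mathcal U$ have $w_i,w_j>0$, with $i\ne j$. For every sufficiently small $\zeta>0$, at least one of the two updates $w_i\leftarrow w_i\pm\zeta$ strictly increases $f$, when $w_j$ is reset to the positive value that restores the unit norm.

The second is the content of [1, Remark 2]. We write $\mathbf b_p$ for the $p$th row of a matrix $\mathbf B$.

*Proposition 2 (Orthogonality Constraint):* Let $\mathcal G$ be $\mathcal O(K)$ or the special orthogonal group $\mathcal{SO}(K)$. Suppose that the first $p-1$ rows of $\mathbf B\in\mathcal G$ extract sources. Among the matrices of $\mathcal G$ sharing these rows, $\mathbf B$ locally maximizes the contrast of the $p$th row if and only if $\mathbf b_p\mathbf X=\pm S_j$ for some $j$.

The proofs are in Appendices II and III.

## V. Discussion

Although the theorem is mainly about local maxima, Lemma 1 involves no small parameter. By (4), the source $S_i$ is optimal on the whole region where $i$ is dominant, and these $K$ regions cover the sphere. By (5), every point of the shorter arc from a mixing vector to its signed dominant source improves on the starting point.

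The dominant source depends on the unknown matrix $\mathbf A$, so it is a device for the proof and not an algorithm. As in the theorems of [1], the criterion involves the exact range. Nothing is claimed here about finite-sample range estimators, noisy mixtures, or the convergence of a particular optimization scheme.

## VI. Conclusion

For whitened, noise-free mixtures of independent bounded sources, the contrast and discriminacy properties of the minimum-range criterion all come from the inequality $r_i\le|w_i|\,R(\mathbf w\mathbf S)$, valid for a unit vector $\mathbf w$ and a dominant index $i$. A mixture is improved both by replacing it with its dominant source and by moving it toward that source. These two facts determine all the local and global maxima.

## Appendix I: Proof of Lemma 1 and Theorems 1–3

*Proof of Lemma 1:* By changing the signs of coordinates, we may assume that all $w_j\ge0$, so that $s=1$. Since $\mathbf w$ is a mixing unit vector, $w_i<1$. Dominance means that

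$$r_iw_j\le w_ir_j\qquad\text{for all } j. \tag{6}$$

Multiply (6) by $w_j$ and sum over $j$. As $\sum_jw_j^2=1$, this gives

$$r_i\le w_i\,L(\mathbf w). \tag{7}$$

In particular $r_i<L(\mathbf w)$, which is (4). For $t>0$, (7) also gives

$$L(\mathbf w+t\mathbf e_i)=L(\mathbf w)+tr_i\le(1+tw_i)\,L(\mathbf w)<\|\mathbf w+t\mathbf e_i\|\,L(\mathbf w), \tag{8}$$

because $\|\mathbf w+t\mathbf e_i\|^2=1+2tw_i+t^2>(1+tw_i)^2$. Dividing (8) by $\|\mathbf w+t\mathbf e_i\|$ yields (5). ■

*Proof of Theorem 1:* By (4), every mixing $\mathbf w\in\mathcal U$ has $f(\mathbf w)<-r_i\le-r_1$ for some $i$. At the other points of $\mathcal U$, $f(\pm\mathbf e_j)=-r_j\le-r_1$, with equality exactly when $j\le k$. ■

*Proof of Theorem 2:* Every unit vector $\mathbf w\ne\pm\mathbf e_i$ close enough to $\pm\mathbf e_i$ is mixing. It has $i$ as a dominant index, since $|w_i|/r_i$ is close to $1/r_i$ and the other ratios are close to zero. Hence (4) applies. ■

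*Proof of Theorem 3:* For a mixing $\mathbf w\in\mathcal U$, take $i$ and $s$ as in Lemma 1. The unit vectors

$$\mathbf w^{(t)}\triangleq\frac{\mathbf w+ts\,\mathbf e_i}{\|\mathbf w+ts\,\mathbf e_i\|},\qquad t>0, \tag{9}$$

tend to $\mathbf w$ as $t\to0$, and $f(\mathbf w^{(t)})>f(\mathbf w)$ by (5) and $\mathcal A_1$. ■

## Appendix II: Proof of Proposition 1

*Proof:* Write $\mathbf w=\lambda\mathbf u+\mathbf v$, where $\lambda=(w_i^2+w_j^2)^{1/2}$, the unit vector $\mathbf u$ is supported on $\{i,j\}$, and $v_i=v_j=0$. The vector $\mathbf u$ is mixing and has a dominant index $m\in\{i,j\}$. Define $\mathbf u^{(t)}$ as in (9). Then $\lambda\mathbf u^{(t)}+\mathbf v$ is a unit vector that differs from $\mathbf w$ only in entries $i$ and $j$, which stay positive. By (5),

$$L(\lambda\mathbf u^{(t)}+\mathbf v)=\lambda L(\mathbf u^{(t)})+L(\mathbf v)<\lambda L(\mathbf u)+L(\mathbf v)=L(\mathbf w).$$

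As $t$ goes from $0$ to $\infty$, the $i$th entry moves continuously from $w_i$ to $\lambda>w_i$ if $m=i$, and from $w_i$ to $0$ if $m=j$. For every small $\zeta>0$, it therefore takes the value $w_i+\zeta$ in the first case and $w_i-\zeta$ in the second. ■

## Appendix III: Proof of Proposition 2

*Proof:* If $\mathbf w=\mathbf b_p\mathbf A$ is nonmixing, then $\mathbf B$ is a local maximum point by Theorem 2, since $\mathbf w$ depends continuously on $\mathbf B$.

Suppose that $\mathbf w$ is mixing, with dominant index $i$. The rows of $\mathbf B\mathbf A$ are orthogonal, so $\mathbf w$ vanishes at the indexes already extracted. As $w_i\neq0$, the index $i$ is not one of them. The plane spanned by $\mathbf w$ and $\mathbf e_i$ is thus orthogonal to the first $p-1$ rows of $\mathbf B\mathbf A$.

Let $\mathbf Q_t\in\mathcal{SO}(K)$ be the rotation in this plane that fixes its orthogonal complement and satisfies $\mathbf w\mathbf Q_t=\mathbf w^{(t)}$. The matrix $\mathbf B\mathbf A\mathbf Q_t\mathbf A^T$ lies in $\mathcal G$, has the same first $p-1$ rows as $\mathbf B$, and tends to $\mathbf B$ as $t\to0$. Its $p$th row has contrast $f(\mathbf w^{(t)})>f(\mathbf w)$, so $\mathbf B$ is not a local maximum point. ■

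## References

[1] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, no. 3, pp. 809–822, May 2007.

[2] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, pp. 59–83, 1995.

[3] D.-T. Pham, "Blind separation of instantaneous mixtures of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, no. 2, pp. 363–375, Feb. 2000.

[4] S. Cruces and I. Duran, "The minimum support criterion for blind source extraction: A limiting case of the strengthened Young's inequality," in *Lecture Notes in Computer Science*, vol. 3195. Berlin, Germany: Springer-Verlag, 2004, pp. 57–64.

[5] F. Vrins, M. Verleysen, and C. Jutten, "SWM: A class of convex contrasts for source separation," in *Proc. IEEE Int. Conf. Acoust. Speech Signal Process. (ICASSP)*, Philadelphia, PA, 2005, pp. V.161–V.164.

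[6] D.-T. Pham and F. Vrins, "Discriminacy of the minimum range approach to blind separation of bounded sources," in *Proc. Eur. Symp. Artif. Neural Netw. (ESANN)*, Bruges, Belgium, 2006, pp. 377–382.

[7] F. Vrins and D.-T. Pham, "Minimum range approach to blind partial simultaneous separation of bounded sources: Contrast and discriminacy properties," *Neurocomputing*, vol. 70, pp. 1207–1214, 2007.

[8] J. Voss, M. Belkin, and L. Rademacher, "The hidden convexity of spectral clustering," arXiv:1403.0667. Short version in *Proc. 30th AAAI Conf. Artif. Intell.*, 2016.

[9] M. Tao and X.-P. Zhang, "Unified analysis on $L_1$ over $L_2$ minimization for signal recovery," arXiv:2108.01269.

[10] N. Hurley and S. Rickard, "Comparing measures of sparsity," *IEEE Trans. Inf. Theory*, vol. 55, no. 10, pp. 4723–4741, Oct. 2009; arXiv:0811.4706.
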